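# How Do Fair Decisions Fare When the Institute Remembers?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2020) model qualification as a hidden Markov chain steered by an institute's decisions, but their institute sees only current features. We ask what happens to two identical groups when the institute keeps each individual's record. Without records, the unconstrained policy can keep the groups apart, while equality of opportunity always brings them together. With records, the opposite holds. Equality of opportunity still has a single equilibrium, and it is equitable, but it can be unstable. For every regular feature distribution we find the exact boundary: small disparities die out under all monotone transitions if and only if the gain from a true positive is at most the loss from a false positive. The constraint can drive two almost equal groups to long-run qualification rates whose ratio is arbitrarily large. Demographic parity equalizes the groups with or without records.

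## 1 Introduction

Automated decisions change the people they are applied to, so a fairness constraint has to be judged by the population it eventually produces. Zhang et al. [15] study this in a partially observed Markov decision process (POMDP). An individual's hidden qualification emits a feature, the institute accepts or rejects, and the decision affects the next qualification.

In that model, past features and decisions are informative about present qualification. The institute discards them and uses the qualification rate of the individual's group as its prior. Lenders and employers, however, keep records. We leave the population, the utility and the constraints unchanged, and let the institute use the record. *Do fair decisions still lead identical groups to equality?*

The table gives the answer for the unconstrained policy (UN), demographic parity (DP) and equality of opportunity (EqOpt).

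| Do identical groups always reach equality? | UN | DP | EqOpt |
|---|---|---|---|
| Without records | no | yes | yes |
| With records | yes | yes | **no** |

Our contributions are the following.

1. *We determine the equilibria with records (Section 4).* When qualification is persistent, each of the three policies has exactly one equilibrium. It is equitable and is the same for all three.
2. *We find the exact stability boundary of EqOpt (Section 5).* It lies where the gain from a true positive equals the loss from a false positive, whatever the features and group sizes.
3. *We show that the disparity created by EqOpt is unbounded in ratio (Section 5).* This holds for every feature distribution, on an open set of parameters, and from nearly equal initial rates.
4. *We identify interventions that remove the instability (Section 6).*

## 2 Related Work

That static fairness constraints can have unintended later effects is well known [7]. Coate and Loury [3] show that affirmative action can sustain unequal equilibria between identical groups of strategic workers. Raab and Liu [11] obtain persistent disparities under imitation dynamics, and Hashimoto et al. [5] show that a fair fixed point of repeated loss minimization can be unstable. Individual histories appear in labor-market models of reputation [6] and employer learning [2]. Other work designs policies for long-term fairness in Markov models [12, 13].

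The closest studies are [9, 10, 14, 15]. Zhang et al. [15] prove uniqueness of equilibrium under derivative bounds. They show that, with identical features, DP and EqOpt preserve an equitable equilibrium. They also report oscillations of the unconstrained policy in simulation, but none when acceptance helps qualification. Williams and Kolter [14] describe each group by a Beta distribution with a moving mean, and find that a class of constraints including EqOpt equalizes the groups.

Mouzannar et al. [10] show that DP can destroy equality when qualification is observed and individuals respond to their group's selection rates. Montaseri and Gohari [9] consider observed scores in a finite set. They prove that the unconstrained policy equalizes, by an ergodicity argument that we reuse, and that a DP penalty can prevent this.

In our setting, individuals are not strategic and respond only to their own decisions. To our knowledge, neither the instability that records cause under EqOpt nor its boundary has been identified before.

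## 3 Problem Formulation

**The POMDP.** Groups $\mathcal G_a,\mathcal G_b$ form fractions $p_a,p_b>0$ of a continuum population. At time $t$, an individual has a hidden qualification $Y_t\in\{0,1\}$, draws a fresh feature $X_t$ from the density $G_{Y_t}$, and receives a decision $D_t\in\{0,1\}$. If $(Y_t,D_t)=(y,d)$, then $Y_{t+1}=1$ with probability $T_{yd}\in(0,1)$.

Both groups have the same $G_y$ and $T_{yd}$. We write $\alpha^s_t$ for the qualification rate of $\mathcal G_s$, $r^s_t$ for its acceptance rate, and $\mathbb G_y$ for the CDF of $G_y$. The following assumption holds throughout.

**Assumption 1.** $G_0$ is continuous and positive on $\mathbb R$, and $G_1(x)=e^xG_0(x)$.

Features matter only through their log-likelihood ratio, so this covers all features for which that ratio has a continuous positive density. Two distinct Gaussians with a common covariance, in any dimension, are an example.

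**Records and beliefs.** Let $Q_t$ be the probability that $Y_t=1$ given the individual's group and record before time $t$. Let $\Gamma_t$ be that probability after $X_t$ is seen. The usual Bayesian filter [1] gives
$$\operatorname{logit}\Gamma_t=\operatorname{logit}Q_t+X_t,\qquad Q_{t+1}=T_{D_t}(\Gamma_t),$$
where $T_d(\gamma)=T_{0d}+\sigma_d\gamma$ and $\sigma_d=T_{1d}-T_{0d}$. Put $\sigma=\max_d|\sigma_d|<1$.

In each group, $Q_0$ may have any law with compact support in $(0,1)$. A *blank start* has $Q_0\equiv\alpha^s_0$. The model of [15] is recovered by resetting $Q_t$ to $\alpha^s_t$ at every step.

**Fair myopic policy.** The institute gains $u_+>0$ from a true positive and loses $u_->0$ from a false positive. With $c=u_-/(u_++u_-)$, at each step it maximizes
$$\sum_s p_s\,\mathbb E[D_t(\Gamma_t-c)\mid \mathcal G_s].$$
DP requires equal acceptance rates. EqOpt [4] requires a common true positive rate (TPR), denoted $\beta_t$. Following [10], a policy is *equalizing* if $\alpha^a_t-\alpha^b_t\to0$ from every start.

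## 4 Evolution and Equilibrium Analysis of Beliefs

We first solve the one-step problem and then study its iteration. All proofs are in Appendix B.

### 4.1 Optimal policies threshold the belief

The threshold equations below are those of [7, 15], applied to $\Gamma_t$.

**Lemma 1 (Optimal thresholds).** *The optimal policy is almost surely unique. It accepts a member of $\mathcal G_s$ when $\Gamma>\tau^s$, where the thresholds are determined by the constraint and*
$$\text{UN: }\tau^s=c;\qquad \text{DP: }\sum_sp_s\tau^s=c;\qquad \text{EqOpt: }\sum_s\frac{p_s\alpha^s}{\tau^s}=\sum_s\frac{p_s\alpha^s}{c}.\tag{1}$$
*For priors in a fixed compact subinterval of $(0,1)$, the solution and its acceptance rates are jointly continuous in the two laws of $Q$ (weak topology), in $c$, and in $p_b\in[0,1]$.*

### 4.2 Evolution and equilibrium analysis

The state of a group is now the function $F^s_t(x)=\mathbb P(\Gamma_t>x\mid\mathcal G_s)$, and $\alpha^s_t=\int_0^1F^s_t$. An *equilibrium* is a pair $(F^a,F^b)$ that one step leaves unchanged.

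Let $K(q,x)=\mathbb P(\Gamma>x\mid Q=q)$ and $k_d(\gamma,x)=\partial_\gamma K(T_d(\gamma),x)$. For a function $H=H^+-H^-$ on $[0,1]$, define
$$(\mathcal NH)(x)=\int_0^1\big[H^+(\gamma)k_0(\gamma,x)-H^-(\gamma)k_1(\gamma,x)\big]d\gamma .$$

**Lemma 2 (Dynamics).** *If a threshold policy accepts a fraction $r$ of a group, then*
$$F_{t+1}=(1-r)K(T_{00},\cdot)+rK(T_{11},\cdot)+\mathcal N(F_t-r).\tag{2}$$

**Theorem 1 (UN and DP are equalizing).** *Take any transitions. Under UN, both $F^s_t$ converge geometrically to one function $\widehat F$ that does not depend on the start. Under DP,*
$$\|F^a_{t+1}-F^b_{t+1}\|_1\le\sigma\|F^a_t-F^b_t\|_1 .$$

For EqOpt we use two monotonicity properties.

**Condition 1.** (P) $T_{1d}\ge T_{0d}$ for both $d$; (L) $T_{y1}\ge T_{y0}$ for both $y$.

Part (P) says that qualification persists. Part (L) says that acceptance helps, and is the "leg-up" condition of [15].

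**Theorem 2 (Uniqueness of equilibrium).** *Under Condition 1(P), the only equilibrium of EqOpt is $(\widehat F,\widehat F)$.*

No derivative bounds are needed, and acceptance may help or harm either type of individual. Judged by their equilibria, the three policies are therefore indistinguishable.

## 5 The Long-term Impact of Equality of Opportunity

**When a small disparity survives.** The trajectories of EqOpt can nevertheless differ from those of UN and DP.

**Theorem 3 (Exact stability boundary).** *Fix any features and group sizes, and let the institute use EqOpt from a blank start.*

1. *Suppose $u_+\le u_-$. For all transitions satisfying Condition 1 and every compact interval $I\subset(0,1)$, there is $\delta>0$ such that $\alpha^a_t-\alpha^b_t\to0$ geometrically whenever $\alpha^a_0,\alpha^b_0\in I$ and $|\alpha^a_0-\alpha^b_0|\le\delta$.*
2. *Suppose $u_+>u_-$. There are transitions satisfying Condition 1, a nondegenerate interval $I$ and $\delta>0$ such that $\liminf_t|\alpha^a_t-\alpha^b_t|\ge\delta$ for all distinct $\alpha^a_0,\alpha^b_0\in I$.*

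The mechanism is an overcorrection. Suppose $\mathcal G_a$ received a few more acceptances in the last step. More of its qualified members then have good records and are easy to find, so it meets the common TPR with fewer acceptances than $\mathcal G_b$. In the extreme case, one extra past acceptance supplies one sure true positive, which replaces $1/c$ marginal acceptances. The gap is then multiplied by $1-1/c=-u_+/u_-$.

**How large the disparity can be.** The oscillation need not be small, and it need not average out.

**Theorem 4 (Unbounded disparity on average).** *Fix any features and any $M>1$. There is a nonempty open set of parameters $(T,u_+/u_-,p_b,\alpha^a_0,\alpha^b_0)$, all satisfying Condition 1 and $|\alpha^b_0/\alpha^a_0-1|<1/M$, for which EqOpt from a blank start gives*
$$\liminf_{N\to\infty}\frac1N\sum_{t<N}\alpha^b_t\ \ge\ M\limsup_{t\to\infty}\alpha^a_t .$$

Here $\mathcal G_b$ is a small minority that goes through repeated booms and declines, while the majority stays at a low rate. By Theorem 1, dropping the constraint would make the two rates converge. Large disparities also occur between groups of any sizes.

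**Theorem 5 (Unbounded disparity at every step).** *Fix any group sizes and any $M>1$. There are Gaussian features, transitions satisfying Condition 1, utilities and a start such that, under EqOpt, one group's qualification rate is at least $M$ times the other's at every step. The groups exchange roles at each step.*

Exchanging the labels gives the corresponding result for the other error rate.

**Corollary 1.** *If the constraint equalizes false positive rates, Theorem 3 holds with $u_+$ and $u_-$ exchanged, and Theorems 4 and 5 hold with $1-\alpha$ in place of $\alpha$.*

## 6 Effective Interventions

**Policy intervention.** Replacing EqOpt by DP restores equality from every start, by Theorem 1. If EqOpt must be kept, the institute can compute its thresholds as though $u_+/u_-$ were at most one. The resulting policy satisfies EqOpt exactly, and under Condition 1 it removes small disparities, by Theorem 3.

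**Record intervention.** Erasing records also works, provided a constraint stays in place.

**Proposition 1.** *Without records, DP and EqOpt are equalizing for all transitions. For every feature distribution, there are utilities and transitions satisfying Condition 1 for which UN is not.*

## 7 Conclusion

Records alone equalize identical groups, and so does equality of opportunity alone. Together they can create a lasting disparity that no analysis of equilibria would detect. Under monotone transitions, arbitrarily small differences can trigger it exactly when $u_+>u_-$.

Part 1 of Theorem 3 is local, and we do not settle whether large disparities can survive when $u_+\le u_-$. In our unstable examples, rejected individuals rarely become qualified, and the disparities are unbounded in ratio rather than large in absolute terms. Theorems 4 and 5 also use large values of $u_+/u_-$. Whether real systems lie in this regime is an empirical question.

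## Appendix A. Derivations

**One Bayesian update.** For prior $q$, the belief threshold $x$ corresponds to the feature threshold $\theta=\operatorname{logit}x-\operatorname{logit}q$. Its TPR is $v(q,x)=1-\mathbb G_1(\theta)$. Its false positive rate is $\phi(v(q,x))$, where $\phi(1-\mathbb G_1(\theta))=1-\mathbb G_0(\theta)$. The map $\phi$ is an increasing homeomorphism of $[0,1]$, with $\phi(u)<u$ on $(0,1)$.

Thus $K=qv+(1-q)\phi(v)$ is $C^1$ on $(0,1)^2$, with $\partial_qK>0>\partial_xK$. It extends continuously by $K(q,0)=1$ and $K(q,1)=0$. Since $\mathbb E[\Gamma;\Gamma>x\mid Q=q]=qv(q,x)$, for fixed $x\in(0,1)$ we have
$$xK(q,x)\le q\,v(q,x)=o(q)\quad\text{as }q\to0.\tag{3}$$
Also $\int_0^1K(q,x)dx=q$. By Tonelli's theorem, $\int_0^1\partial_qK\,dx=1$ for almost every $q$, and so
$$\int_0^1|k_d(\gamma,x)|\,dx=|\sigma_d|\quad\text{for almost every }\gamma.\tag{4}$$

**The Neyman–Pearson inequality.** For any rule with acceptance rate $r$ and any $\tau\in(0,1)$, the mass of true positives satisfies
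$$\mathbb E[D\Gamma]\le\mathbb E(\Gamma-\tau)^++\tau r=\int_\tau^1F+\tau r.\tag{5}$$
Equality holds exactly when $D=\mathbf 1(\Gamma>\tau)$ almost surely.

**Blank starts.** Under EqOpt from a blank start, both groups use the same feature threshold at time $0$. Hence
$$r^a_0-r^b_0=(\beta_0-\phi(\beta_0))(\alpha^a_0-\alpha^b_0).\tag{6}$$

**Two-level transitions.** Suppose $T_{y0}=\epsilon<h=T_{y1}$ for both $y$, so that Condition 1 holds. If a fraction $r$ of a group was just accepted, that fraction has prior $h$ and the rest has prior $\epsilon$. Call these the *high* and *low* classes. The qualification rate is $\alpha(r)=rh+(1-r)\epsilon$.

Let $\tau_\beta(r)$ be the threshold with TPR $\beta$, and let $f_\beta(r)$ be its acceptance rate. Under EqOpt,
$$r^s_t=f_{\beta_t}(r^s_{t-1})\qquad(t\ge1).$$
The TPR of a threshold $\tau$ is an average of $v(h,\tau)>v(\epsilon,\tau)$, with weight $rh/\alpha(r)$ on the first. So $\tau_\beta$ is continuous and strictly increasing in $r$.

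Put $C(q,\tau)=\mathbb E[(\Gamma-\tau)^+\mid Q=q]$, which lies in $[q-\tau,q]$. By (5), $f_\beta(r)$ is the least acceptance rate of any rule with TPR $\beta$, and
$$f_\beta(r)=\max_\tau\frac{\beta\alpha(r)-rC(h,\tau)-(1-r)C(\epsilon,\tau)}{\tau},$$
with unique maximizer $\tau_\beta(r)$. This is a maximum of affine functions, and different $r$ have different maximizers. Therefore $f_\beta$ is strictly convex and $C^1$, with
$$f_\beta'(r)=\frac{\beta(h-\epsilon)-C(h,\tau)+C(\epsilon,\tau)}{\tau}\quad\text{at }\tau=\tau_\beta(r).\tag{7}$$

## Appendix B. Proofs

### The proof of Lemma 1

In each group, $\Gamma$ has a continuous positive density on $(0,1)$. The UN case is immediate. By (5), a threshold rule uniquely maximizes true positives at a given acceptance rate, and uniquely minimizes acceptances at a given TPR.

Along threshold rules, $d\,\mathbb E[D\Gamma]=\tau\,dr$. The derivative of the objective in the common rate is therefore $\sum_sp_s(\tau^s-c)$ under DP and $\sum_sp_s\alpha^s(1-c/\tau^s)$ under EqOpt. Each decreases strictly from positive to negative as the common rate runs over $(0,1)$. This gives (1).

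The threshold for a given rate, and then the optimal rate, are roots of jointly continuous, strictly monotone functions. They are therefore continuous in the data. ∎

We record two consequences. First, $c$ lies between $\tau^a$ and $\tau^b$. Second, $F^a=F^b$ forces $\tau^a=\tau^b=c$. The laws on a compact interval form a compact set, so for fixed parameters and priors in such an interval,
$$\forall\eta>0\ \exists\delta>0:\quad\|F^a-F^b\|_\infty\le\delta\ \Longrightarrow\ \max_s|\tau^s-c|\le\eta.\tag{8}$$

### The proof of Lemma 2

We have $F_{t+1}(x)=\mathbb E\,K(T_D(\Gamma),x)$. The integrand equals $K(T_{00},x)+\int_0^\Gamma k_0(\gamma,x)d\gamma$ when $D=0$. It equals $K(T_{11},x)-\int_\Gamma^1k_1(\gamma,x)d\gamma$ when $D=1$. For a threshold rule,
$$\mathbb P(\Gamma>\gamma,D=0)=(F_t(\gamma)-r)^+,\qquad\mathbb P(\Gamma\le\gamma,D=1)=(F_t(\gamma)-r)^-.$$
Fubini's theorem gives (2). ∎

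### The proof of Theorem 1

Under UN, $\Gamma_t$ is a time-homogeneous Markov chain with the same kernel $P$ in both groups. Its transition density $-\partial_xK(T_D(\gamma),x)$ is bounded below by a positive constant for $x\in[1/4,3/4]$, since $T_D(\gamma)\in[\min T,\max T]$.

Doeblin's theorem [8, Ch. 16] states that if $P(\gamma,\cdot)\ge\eta\nu$ for all $\gamma$, with $\eta>0$ and $\nu$ a probability measure, then the chain has a unique stationary law and is within total variation $(1-\eta)^t$ of it at time $t$. This proves the first claim.

For any $H,J$, the differences $H^+-J^+$ and $J^--H^-$ have the sign of $H-J$ and sum to $H-J$. By (4),
$$\|\mathcal NH-\mathcal NJ\|_1\le\sigma\|H-J\|_1.\tag{9}$$
Under DP both groups have the same $r$ in (2), so (9) proves the second claim. ∎

### The proof of Theorem 2

The pair $(\widehat F,\widehat F)$ is an equilibrium, because both thresholds equal $c$ there.

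Now take any equilibrium, with $r^a\ge r^b$. Put $U^s=(F^s-r^s)/(1-r^s)$. Since $\mathcal N$ is positively homogeneous, (2) becomes
$$U^s=K(T_{00},\cdot)-\frac{r^s}{1-r^s}\big(1-K(T_{11},\cdot)\big)+\mathcal NU^s .$$
Hence $U^a-U^b\le\mathcal NU^a-\mathcal NU^b$. Under (P) we have $k_d\ge0$, so the argument for (9) applies to positive parts and gives
$$\|(U^a-U^b)^+\|_1\le\sigma\|(U^a-U^b)^+\|_1 .$$
Thus $U^a\le U^b$. The fraction of the rejected who are qualified is $w^s=\int_0^1(U^s)^+$, so $0<w^a\le w^b$.

In either group, let $\mathrm{TP}=\beta\alpha$ and $\mathrm{FN}=(1-\beta)\alpha=(1-r)w$. Stationarity of $\alpha$ reads
$$\mathrm{TP}+\mathrm{FN}=T_{00}(1-r)+\sigma_0\mathrm{FN}+T_{01}r+\sigma_1\mathrm{TP}.$$
Dividing by $\mathrm{FN}$ gives
$$(1-\sigma_1)\frac{\beta}{1-\beta}+1-\sigma_0=\frac1{w^s}\Big(T_{00}+T_{01}\frac{r^s}{1-r^s}\Big).$$
The left side is the same for both groups. If $r^a>r^b$, the right side is strictly larger for $a$. So $r^a=r^b$, and (2) and (9) give $F^a=F^b$. Both thresholds then equal $c$, and Theorem 1 gives $F^s=\widehat F$. ∎

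### The proof of Theorem 3, part 1

Let $m=F^a_t-F^b_t$, $e_t=\|m\|_\infty$ and $\rho=r^a_t-r^b_t$.

*Step 1: the next gap.* By (L), $T_0(\gamma)\le T_1(\gamma)$ for all $\gamma$. Therefore
$$\{Q_{t+1}>q\}=\{T_0(\Gamma)>q\}\cup\big(\{T_1(\Gamma)>q\}\cap\{\Gamma>\tau\}\big).$$
By (P), the three events on the right are upper sets in $\Gamma$, so they are nested. Hence
$$\mathbb P(Q_{t+1}>q)=\max\Big\{\mathbb P(T_0(\Gamma)>q),\ \min\{\mathbb P(T_1(\Gamma)>q),\,r\}\Big\}.$$
This differs between the groups by at most $\max\{e_t,|\rho|\}$. Moreover,
$$F_{t+1}(x)=K(T_{00},x)+\int_{T_{00}}^{T_{11}}\mathbb P(Q_{t+1}>q)\,\partial_qK(q,x)\,dq.$$
It follows that
$$e_{t+1}\le\kappa\max\{e_t,|\rho|\},\qquad\kappa=\max_{x\in[0,1]}\big[K(T_{11},x)-K(T_{00},x)\big]<1.$$

*Step 2: the acceptance gap.* By (5), the function $\Delta^s(\xi)=\int_\xi^1F^s_t+\xi r^s_t-\beta\alpha^s_t$ is nonnegative and vanishes at $\tau^s$. So $\Delta^a-\Delta^b$ vanishes at some $\xi$ between $\tau^a$ and $\tau^b$. At that point
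$$\xi\rho=\beta\int_0^\xi m-(1-\beta)\int_\xi^1m,$$
which gives $|\rho|\le e_t\max\{1,(1-\xi)/\xi\}$.

*Step 3: contraction.* Since $(1-c)/c=u_+/u_-\le1$, we can choose $\eta>0$ with
$$\kappa'=\kappa\max\Big\{1,\frac{1-c+\eta}{c-\eta}\Big\}<1.$$
Apply (8) on a compact interval containing $I$ and all $T_{yd}$. It gives $\delta'$ such that $e_t\le\delta'$ implies $e_{t+1}\le\kappa'e_t$. By uniform continuity of $K$ on $I\times[0,1]$, we have $e_0\le\delta'$ when $|\alpha^a_0-\alpha^b_0|$ is small enough. Finally, $|\alpha^a_t-\alpha^b_t|\le e_t$. ∎

### The proof of Theorem 3, part 2

Here $c<1/2$. Fix $h\in(2c,1)$ and use two-level transitions with $\epsilon$ small. Put
$$I=[\epsilon,2\epsilon],\qquad\tau_0=\frac c2\min_sp_s,\qquad R=\frac{K(2\epsilon,\tau_0)}{1-K(h,\tau_0)}.$$
By (3), $R=o(\epsilon)$ as $\epsilon\to0$. Assume $R\le\epsilon$.

*Step 1: an invariant region.* We claim that $\alpha^s_t\in I$, $\tau^s_t\ge\tau_0$ and $r^s_t\le R$ for all $t$.

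If both qualification rates lie in $I$, then (1) gives $p_s\epsilon/\tau^s_t\le2\epsilon/c$, so $\tau^s_t\ge\tau_0$. At time $0$ this gives $r^s_0\le K(2\epsilon,\tau_0)\le R$. At later times it gives $r^s_t\le RK(h,\tau_0)+K(\epsilon,\tau_0)\le R$. In both cases $\alpha^s_{t+1}\in I$, which closes the induction.

Accepted individuals have beliefs in $[\tau_0,1]$, so $\tau_0r^s_t\le\beta_t\alpha^s_t\le r^s_t$. Consequently
$$\beta_t\le R/\epsilon=o(1),\qquad \min_sr^s_t\ge\frac{\tau_0}{2}\max_sr^s_t.$$

*Step 2: the thresholds stay away from one.* Let $t\ge1$, and say $r^a_{t-1}\ge r^b_{t-1}$. Then $\tau^a_t\ge c\ge\tau^b_t$. Group $a$ has at least as much true-positive mass as group $b$, because $\alpha^a_t\ge\alpha^b_t$. Its low class is no larger and faces a threshold no lower, so it supplies no more of that mass. Comparing the high classes gives
$$r^a_{t-1}v(h,\tau^a_t)\ge r^b_{t-1}v(h,c).$$
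Hence $v(h,\tau^a_t)\ge\tau_0v(h,c)/2$. So both thresholds lie in $[\tau_0,\tau_1]$, for some $\tau_1<1$ independent of $\epsilon$ and $t$.

*Step 3: expansion.* Let $\rho_t=r^a_t-r^b_t$. By (7) and the mean value theorem, there is $\xi_t$ between the two thresholds with
$$\rho_t=\Big(-\frac{C(h,\xi_t)}{\xi_t}+o(1)\Big)\rho_{t-1},$$
where the $o(1)$ is uniform in $t$ and the start. The function $C(h,\xi)/\xi$ is continuous and positive on $[\tau_0,\tau_1]$, and $C(h,c)/c\ge(h-c)/c>1$.

Fix $\epsilon$ small enough. Then there are $0<\lambda_0<1<\lambda_1$ and $\eta>0$ such that $|\rho_t|\ge\lambda_0|\rho_{t-1}|$ always, and $|\rho_t|\ge\lambda_1|\rho_{t-1}|$ when $|\xi_t-c|\le\eta$. Since $\|F^a_t-F^b_t\|_\infty\le|\rho_{t-1}|$, (8) gives $\delta'>0$ such that the second bound applies whenever $|\rho_{t-1}|\le\delta'$.

By (6), $\rho_0\ne0$. So $|\rho_t|$ eventually exceeds $\delta'$, and afterwards it never falls below $\lambda_0\delta'$. The claim follows from $\alpha^a_{t+1}-\alpha^b_{t+1}=(h-\epsilon)\rho_t$. ∎

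### The proof of Theorem 4

Use two-level transitions with $h=1/2$ and small $\epsilon$, and write $f=f_{1/2}$. We first find an attracting cycle of $f$ and then embed it in the two-group system.

*Step 1: the shape of $f$.* Acceptances are at least true positives, so $f(r)\ge\alpha(r)/2\ge r/4$. Also $f(0)>0$ and $f(1)\le1/2$. By convexity, $f$ has a unique fixed point $r^*$, and $f(r)<r$ exactly when $r>r^*$.

At $\bar r=\epsilon/(1/2+\epsilon)$, the high class contains half of the qualified. Accepting exactly that class has TPR $1/2$, so $f(\bar r)\le\bar r$. Thus $r^*\le\bar r<2\epsilon$.

Let $g=\mathbb G_1(-\log4)$. Then $\mathbb G_0(-\log4)\ge4g$, and $0<g\le1/4$. At $r=\epsilon/(1/2-g+\epsilon)$, accept only the members of the high class with $X>-\log4$. This rule has TPR $1/2$, so
$$\min f\le r\Big(1-\frac{5g}2\Big)\le2\epsilon\,\frac{1-5g/2}{1-2g}\le(2-g)\epsilon.$$

Now let $r\le(2-g/2)\epsilon$, with $\epsilon\le g/40$. To reach TPR $1/2$, the low class must supply true positives of mass at least
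$$\frac{\alpha(r)}2-\frac r2=\frac{(1-r)\epsilon}2-\frac r4\ge\epsilon\Big(\frac g8-\epsilon\Big)\ge\frac{g\epsilon}{10}.$$
Its TPR is therefore at least $g/10$. Hence $f(r)\ge\omega:=\phi(g/10)/2$, a positive constant independent of $\epsilon$.

Assume $8\epsilon<\omega$, and let $z$ be the unique minimizer of $f$. It depends continuously on $\epsilon$. Since $f(z)$ and $f(r^*)$ are below $\omega$, both $z$ and $r^*$ exceed $(2-g/2)\epsilon$. In particular $f(z)<z$, so $z>r^*$. Also $z\le4f(z)$. Altogether,
$$f(z)\le(2-g)\epsilon<(2-g/2)\epsilon<r^*<z<8\epsilon<\omega\le f^2(z).\tag{10}$$

*Step 2: an attracting cycle.* We make the critical point periodic by varying $\epsilon$, a standard device for unimodal maps. Let $\vartheta=(2-g)/(2-g/2)\in(1/2,1)$. The bound $f(r)\le\vartheta r$ holds at $z$ and at $1$, and hence on $[z,1]$.

Fix a small $\epsilon_0$. At $\epsilon=\epsilon_0$ we have $z>\epsilon_0$, so $f^n(z)<z$ for some $n$ with
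$$3\le n\le3+\frac{\log(1/\epsilon_0)}{\log(1/\vartheta)}.$$
Keep $n$ fixed. For all sufficiently small $\epsilon$, we have $f^n(z)\ge4^{2-n}\omega>8\epsilon>z$. By the intermediate value theorem, $f^n(z)=z$ for some $\epsilon<\epsilon_0$. Fix this $\epsilon$. The cycle is attracting, because $f'(z)=0$.

*Step 3: the basin of the cycle accumulates at $r^*$.* Choose the utilities so that $c=\tau_{1/2}(r^*)$. We show that $c\to0$ as $\epsilon_0\to0$.

Put $v_0=v(\epsilon,c)$ and $v_1=v(1/2,c)$. From $(1-r^*)\phi(v_0)\le f(r^*)<2\epsilon$ we get $v_0\to0$. The TPR $1/2$ is an average of $v_0<v_1$, with weight at most $1/2$ on $v_1$ because $r^*\le\bar r$. So $v_1\ge1-v_0\to1$, which forces $c\to0$.

By (7), $f'(r^*)\le(-1/4+c+\epsilon)/c\le-32/g$ when $\epsilon_0$ is small. For $r\in[r^*,z]$, the chord bound and (10) give $r^*-f(r)\ge(g/16)(r-r^*)$. The tangent bound at $r^*$ then gives
$$f^2(r)-r^*\ge2(r-r^*).$$
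Thus every $y\in(r^*,z]$ has an $f^2$-preimage in $(r^*,(r^*+y)/2]$. This yields points $z_j\to r^*$ with $f^{2j}(z_j)=z$.

*Step 4: the limiting system $p_b=0$.* Here (1) gives $\tau^a=c$. Let $\Phi$ be the continuous map $(r^a_t,r^b_t)\mapsto(r^a_{t+1},r^b_{t+1})$. Its first coordinate is $r^aK(1/2,c)+(1-r^a)K(\epsilon,c)$, an affine contraction with fixed point $r^*$. Also $\Phi(r^*,r)=(r^*,f(r))$.

Choose $\alpha^a_0$ with $K(\alpha^a_0,c)=r^*$. By (6), for large $j$ we can choose $\alpha^b_0$ with $r^b_0=z_j$ and $|\alpha^b_0/\alpha^a_0-1|<1/M$. This orbit reaches $(r^*,z)$ at time $2j$.

Take a small closed interval $J^b$ centered at $z$, and then a sufficiently small closed interval $J^a$ centered at $r^*$. The rectangle $B=J^a\times J^b$ then has three properties:

- $\Phi^n(B)\subset\operatorname{int}B$;
- the first coordinate of every iterate of $B$ is below $3\epsilon$;
- the second coordinate of $\Phi^2$ exceeds $\omega/2$ on $B$.

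*Step 5: perturbation.* Perturb $T$, $c$, $p_b$ and the initial rates. Whatever an individual's record, the prior after decision $d$ lies between $T_{0d}$ and $T_{1d}$. It is therefore uniformly close to $\epsilon$ or to $1/2$.

Fix $\zeta>0$. By Lemma 1 and compactness, all sufficiently small perturbations satisfy
$$\|(r^a_{t+1},r^b_{t+1})-\Phi(r^a_t,r^b_t)\|\le\zeta\quad\text{for every }t,$$
and they move $(r^a_0,r^b_0)$ by at most $\zeta$. For small $\zeta$, uniform continuity of $\Phi$ shows that such a sequence lies in $B$ at all times $2j+kn$, $k\ge0$. From time $2j$ on, it has $r^a_t\le3\epsilon$ at every step and $r^b_t\ge\omega/2$ once in every $n$ steps.

We may assume $T_{y0}\le2\epsilon$ and $T_{y1}\ge1/3$. Then $\limsup_t\alpha^a_t\le5\epsilon$, while the lower time average of $\alpha^b_t$ is at least $\omega/(6n)$. Their ratio is at least $\omega/(30n\epsilon_0)$. This exceeds $M$ for small $\epsilon_0$, since $n=O(\log(1/\epsilon_0))$.

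The small perturbations with $p_b>0$ and $T_{00}<T_{10}<T_{01}<T_{11}$ form the required open set. ∎

### The proof of Theorem 5

Let $G_y$ be Gaussian with mean $(y-\frac12)L$ and variance $L$, which satisfies Assumption 1. Put $\mu=e^{-L/32}$ and take two-level transitions with
$$h=\mu^{12},\qquad\epsilon=\mu^{26},\qquad c=\mu^{13}.$$
Write $A\approx\mu^k$ for $A=\mu^{k+o(1)}$ as $L\to\infty$, uniformly over the ranges below. By the Gaussian tail estimate, the feature threshold $jL/32$ with $j\in[5,11]$ has false positive rate $\approx\mu^{(16+j)^2/64}$ and false negative rate $\approx\mu^{(16-j)^2/64}$.

Suppose the high classes have sizes
$$r^a=\mu^k\ \text{ with }k\in[8,10],\qquad r^b\le\mu^{16}.\tag{11}$$
Then $\alpha^a\approx\mu^{12+k}$, $\alpha^b\approx\mu^{26}$, and $\alpha^a/\alpha^b\ge\mu^{-4}/2$. It suffices to show that, for large $L$, one step restores (11) with the groups exchanged.

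Parametrize the common TPR by the feature threshold $jL/32$ of the low class of $\mathcal G_b$, and consider $j\in[6,10]$. The high class holds at most a fraction $\mu^2$ of the qualified of $\mathcal G_b$, and it has a smaller false negative rate. So $1-\beta\approx\mu^{(16-j)^2/64}$, with exponent below $2$.

The low class holds at most a fraction $\mu^4$ of the qualified of $\mathcal G_a$. The high class of $\mathcal G_a$ therefore has false negative rate $(1+o(1))(1-\beta)$, and its feature threshold is $(j+o(1))L/32$.

It follows that $\tau^a\approx\mu^{12-j}$ and $\tau^b\approx\mu^{26-j}$. The two sides of (1) are then
$$\sum_s\frac{p_s\alpha^s}{\tau^s}\approx\mu^j,\qquad\sum_s\frac{p_s\alpha^s}{c}\approx\mu^{k-1}.$$
They cross inside $[6,10]$, so the optimal policy has $j=k-1+o(1)$.

Put $k'=(15+k)^2/64\in[8.2,9.8]$. In $\mathcal G_b$, the false positives of the low class have mass $\approx\mu^{k'}$. All its other acceptances have mass at most $\mu^{16}+\epsilon$. So its new acceptance rate lies in $[\mu^{10},\mu^8]$.

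In $\mathcal G_a$, the high class contributes at most $\mu^k(h+\mu^{k'+o(1)})\le\mu^{16.1}$. By (3), the low class contributes at most $\epsilon/\tau^a\le\mu^{20}$. So its new acceptance rate is at most $\mu^{16}$.

Start from any state satisfying (11), with $L$ large enough that also $\mu^{-4}\ge2M$. ∎

### The proof of Corollary 1

Put $Y'=1-Y$, $D'=1-D$, $X'=-X$, $T'_{yd}=1-T_{1-y,1-d}$ and $c'=1-c$. This preserves Assumption 1 and Condition 1, and it turns equal false positive rates into equal TPRs. Since
$$D(\Gamma-c)=D'(\Gamma'-c')+(c'-\Gamma'),$$
the objective changes by a term that does not depend on the current decision. ∎

### The proof of Proposition 1

Without records, every step is a blank start. Since $K$ increases in $q$, we have $\|K(\alpha^a_t,\cdot)-K(\alpha^b_t,\cdot)\|_1=|\alpha^a_t-\alpha^b_t|$. Under DP, one application of Theorem 1 then gives $|\alpha^a_{t+1}-\alpha^b_{t+1}|\le\sigma|\alpha^a_t-\alpha^b_t|$.

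Under EqOpt, both groups face the same feature threshold. They therefore share $g_y=\mathbb P(Y_{t+1}=1\mid Y_t=y)$, and the gap is multiplied by $g_1-g_0$. Its absolute value is at most $\max T-\min T<1$.

For UN, take two-level transitions with $h=1/2$, and choose $c$ with $K(1/4,c)\ge1/2$. The update is $\alpha\mapsto\epsilon+(\frac12-\epsilon)K(\alpha,c)$, which preserves $[1/4,1)$. By (3), it also preserves $(0,2\epsilon]$ for small $\epsilon$. Groups that start in these two intervals stay apart. ∎
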